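# Entropy Partial Transport with Tree Metrics and General Entropies: Negative Definiteness up to Universal Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Entropy partial transport (EPT) compares measures of different masses on a tree. For the entropy $F(s)=|s-1|$, Le and Nguyen derived a dual formula and relaxed it to a closed-form, negative definite quantity. The relaxation can exceed EPT by an arbitrarily large factor. We construct an explicit negative definite kernel that is within *universal constant factors* of the unrelaxed problem, for all trees, Lipschitz weights and measures. The construction extends to nonlinear entropies, including Kullback–Leibler (KL). For a general convex entropy $F$, its distortion is $O(A(F))$, where $A(F)$ is an elementary index of $F$, and no negative definite kernel has worst-case distortion below $A(F)/9$. In particular, the square root of KL-unbalanced transport with a tree metric cost embeds bi-Lipschitzly into Hilbert space.

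## 1 Introduction

Optimal transport (OT) compares measures of equal mass. Partial transport [3] and optimal entropy transport [12] remove this restriction, by moving only part of the mass or by penalizing changes of the marginals. Both require an optimization for each pair of measures, and neither directly supplies a positive definite kernel.

Le and Nguyen [9] combined the two models into EPT on a tree. They posed the problem for convex entropies and analyzed $F(s)=|s-1|$. Their main result is a dual formula [9, Theorem 3.4 and Corollary 3.5], a supremum over bounded Lipschitz functions. By keeping the bound only at the root, they obtained a closed-form, negative definite regularization $d_\alpha$. This approach was later carried to graphs [10], Orlicz structures [11] and tree systems [17].

The relaxation has no uniform multiplicative guarantee. With unit weights, $b=1$ and $\lambda=0$, EPT between $\delta_x$ and $\delta_y$ is $\min\{d_{\mathcal T}(x,y),2\}$, whereas $d_\alpha(\delta_x,\delta_y)=d_{\mathcal T}(x,y)$. Moreover, no norm of $\mu-\nu$ can approximate the KL model, in which changing a unit mass by $u$ costs about $u^2$.

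In this work, we evaluate the dual problem up to constant factors without relaxing it. We make three contributions.

- We construct an optimization-free, negative definite kernel equivalent to EPT. The constants do not depend on the tree, the weight, the parameters or the measures.
- For every convex entropy, we determine the best worst-case distortion of a negative definite approximation, up to a universal factor.
- We deduce a constant-factor approximation of KL-unbalanced OT on trees, and a tree-sliced variant that loses a further factor $O(\log n)$ on any $n$-point metric space.

## 2 Preliminaries

Let $\mathcal T$ be a finite tree, including the points of its edges, with root $r$ and metric $d_{\mathcal T}$. Let $\mathcal M(\mathcal T)$ be the set of finite nonnegative Borel measures on it.

We attach an infinite ray above $r$, which carries no mass. The *depth* of $x$ is $d_{\mathcal T}(r,x)$ on $\mathcal T$ and $-d_{\mathcal T}(r,x)$ on the ray. On the extended tree, $\omega$ is the length measure and $\Lambda(x)$ consists of $x$ and its descendants. We put
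$$s_k=2^{-k},\qquad S(x,\ell)=\{y\in\Lambda(x):d_{\mathcal T}(x,y)<\ell\},\qquad S_k(x)=S(x,s_k).$$
For equal masses, the 1-Wasserstein distance is [5]
$$\mathcal W_1(\mu,\nu)=\int|(\mu-\nu)(\Lambda(x))|\,\omega(\mathrm dx).$$
For unequal masses we set $\mathcal W_1=\infty$.

A symmetric kernel $N$ is *negative definite* if $\sum c_ic_jN(\mu_i,\mu_j)\le0$ whenever $\sum c_i=0$. If $N$ vanishes on the diagonal, this holds exactly when $N$ is the squared distance between images under a map into Hilbert space. Then $e^{-tN}$ is positive definite for all $t>0$ [1, Chapter 3].

The symbols $\lesssim$ and $\asymp$ hide only universal constants.

## 3 Entropy Partial Transport with General Entropies

Fix $b>0$, $\lambda\ge0$ and a $b$-Lipschitz weight $w\ge0$ with $\bar w:=w+b\lambda/2>0$. Let $F:[0,1]\to[0,\infty)$ be convex and continuous, with $F(1)=0$ and $F(0)=1$. Following [9], define
$$\mathrm{ET}_\lambda(\mu,\nu)=\inf_\gamma\Big[\int wF(f_1)\,\mathrm d\mu+\int wF(f_2)\,\mathrm d\nu+b\int(d_{\mathcal T}-\lambda)\,\mathrm d\gamma\Big],$$
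where $\gamma\ge0$ has marginals $f_1\mu\le\mu$ and $f_2\nu\le\nu$. We study
$$d(\mu,\nu)=\mathrm{ET}_\lambda(\mu,\nu)+\tfrac{b\lambda}2[\mu(\mathcal T)+\nu(\mathcal T)].$$
With $u_i=1-f_i$ and $G(x,u)=w(x)F(1-u)+b\lambda u/2$, this reads
$$d(\mu,\nu)=\inf_{0\le u_1,u_2\le1}\Big[\int G(x,u_1)\,\mathrm d\mu+\int G(x,u_2)\,\mathrm d\nu+b\,\mathcal W_1\big((1-u_1)\mu,(1-u_2)\nu\big)\Big].\tag1$$

### 3.1 Dual Formulation

**Proposition 3.1 (Dual formula).** *Let $G$ be any continuous function that is convex in $u$, and let $G^*(x,t)=\max_{0\le u\le1}[ut-G(x,u)]$. The infimum in (1) is attained and equals*
$$\sup_{f\ b\text{-Lipschitz}}\Big[\int f\,\mathrm d(\mu-\nu)-\int G^*(x,f)\,\mathrm d\mu-\int G^*(x,-f)\,\mathrm d\nu\Big].\tag2$$

See the Supplementary (§A.1) for the proof.

Duality of this type is known [12, 15]. For $F(s)=|s-1|$, clipping $f$ to $[-\bar w,\bar w]$ turns (2) into the formula of [9, Corollary 3.5] with equal weights. Our aim is to evaluate (2).

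### 3.2 An Explicit Negative Definite Formula

The relevant index of the entropy is
$$A(F)=\sup_{0<u\le v\le1}\frac{F(1-v)/v^2}{F(1-u)/u^2},$$
with $A(F)=\infty$ if $F$ vanishes somewhere on $[0,1)$. For $|s-1|^p$, it equals $1$ when $1\le p\le2$ and $\infty$ when $p>2$. It equals $2$ for the KL entropy $s\log s-s+1$, and $4$ for $(1-\sqrt s)^2$.

The formula has three ingredients.

**Profiles.** A *profile* is a sequence $\theta=(\theta_k)_{k\ge0}$ of powers of two or zeros, with $\theta_0=1$ and $\theta_k\le\theta_{k-1}/2$. An index $k$ is *linked* if $k\ge2$ and $\theta_k=\theta_{k-1}/2>0$.

The profile of a nondecreasing function $g$ on $(0,1]$ with $g(1)=1$ is defined recursively. We let $\theta_k$ be the largest positive $t\in\{2^{-j}\theta_{k-1}:j\ge1\}$ with $g(t)\le s_k$, or $0$ if there is none.

**Cells.** Let $U$ be uniform on $[0,1/2)$, and let $\mathbb E$ denote the average over $U$. For $k\ge1$, the sets $S_k(x)$ with $\operatorname{depth}(x)\in U+s_k\mathbb Z$ form nested partitions $\mathcal P_k$. For $C=S_k(x)\in\mathcal P_k$, put $C^t=S(x,ts_k)$. For $k\ge2$, let $\widehat C\in\mathcal P_{k-1}$ be the cell containing $C$.

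**Features.** In $L^2((0,\infty);\mathbb C)$, viewed as a real Hilbert space, let
$$\varphi(\alpha,\beta,y)(\xi)=e^{\mathrm iy\xi}\int_\alpha^\beta e^{-t\xi}\,\mathrm dt\qquad(0\le\alpha\le\beta).$$
Direct integration gives
$$\langle\varphi(\alpha,\beta,y),\varphi(\alpha',\beta',y')\rangle=L(\beta+\beta')-L(\alpha+\beta')-L(\beta+\alpha')+L(\alpha+\alpha'),\tag3$$
where $L(t)=\operatorname{Re}(\zeta\log\zeta)$, $\zeta=t+\mathrm i(y-y')$ and $0\log0=0$.

For sets $X\subset Y\subset C\subset R$, put
$$Z_k(\mu)=\sqrt M\,\varphi\Big(\frac{\theta_k\mu(Y)}M,\frac{\theta_{k-1}\mu(C)}M,\frac{\mu(X)}M\Big),\qquad \kappa_k(X,Y,C,R)=\|Z_k(\mu)-Z_k(\nu)\|^2.$$
Here $M=\mu(R)$ if $k$ is linked, with $Z_k(\mu)=0$ when $M=0$. Otherwise $M=1$ and $R$ is ignored.

**Definition 3.2.** With $H(C)=(\sqrt{\mu(C)}-\sqrt{\nu(C)})^2$, let
$$D_\theta(\mu,\nu)=\mathbb E\sum_{k\ge1}s_k\sum_{C\in\mathcal P_k}\Big[s_kH(C)+4\int_0^{1/4}\kappa_k(C^t,C^{1/2},C,C)\,\mathrm dt+\kappa_k(C,C,C,\widehat C)\Big].\tag4$$
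Let $\chi$ be the piecewise linear hat function with support $[1/2,2]$ and $\chi(1)=1$. For $i\in\mathbb Z$, put $\chi_i=\chi(2^{-i}\bar w)$, and let $\theta^i$ be the profile of
$$g_i(u)=\max\{F(1-u)/u,\ \min(1,2^{-i-1}b\lambda)\}.$$
Define
$$D(\mu,\nu)=\sum_i2^iD_{\theta^i}(\chi_i\mu,\chi_i\nu),$$
where the $i$th term uses the metric $2^{-i}b\,d_{\mathcal T}$. Only finitely many $\chi_i$ are nonzero.

**Theorem 3.3 (Main result).** *There are universal constants $c_1,c_2>0$ such that the following hold.*

*i) $D$ is finite and negative definite on $\mathcal M(\mathcal T)$.*

*ii) If $A(F)<\infty$, then for all $\mu,\nu\in\mathcal M(\mathcal T)$,*
$$c_1\,d(\mu,\nu)\le D(\mu,\nu)\le c_2\,A(F)\,d(\mu,\nu).$$

*iii) Let $\lambda=0$. On any tree, a negative definite kernel $N$ with $d\le N\le Kd$ and $K<\infty$ must satisfy $K\ge A(F)/9$.*

The proof occupies §A.2–§A.6 of the Supplementary.

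Thus EPT admits a negative definite approximation with uniformly bounded distortion exactly when $A(F)<\infty$.

**Remark 3.4 (Evaluation).** Suppose $\mu+\nu$ consists of $n$ atoms. Each atom meets at most two $\chi_i$, and the integrand in $t$ is a step function. For fixed $U$ and $k$, the formula is therefore a sum of $O(n)$ elementary terms, by (3). Since $\kappa_k\le4\theta_{k-1}(\mu+\nu)(C)$, dropping all scales $k>K$ changes $D$ by $\lesssim4^{-K}\int\bar w\,\mathrm d(\mu+\nu)$. Truncating the scales, or using a common sample of shifts, preserves negative definiteness.

The theorem also covers the usual KL model, whose marginals are unconstrained.

**Corollary 3.5 (KL-unbalanced OT).** *Let $F(s)=s\log s-s+1$ on $[0,\infty)$ and $\lambda=0$. Define $\mathrm{UOT}$ as $\mathrm{ET}_0$, but without the constraints $f_1,f_2\le1$. Then $\mathrm{UOT}\asymp D$.*

See the Supplementary (§A.7) for the proof.

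### 3.3 Tree-sliced Variants

Every $n$-point metric space $(X,d_X)$, $n\ge2$, admits a random tree metric with $d_{\mathcal T}\ge d_X$ and $\mathbb E_{\mathcal T}\,d_{\mathcal T}\lesssim(\log n)\,d_X$ [6]. Let $w$ be a $b$-Lipschitz weight on $X$. Extend it to each tree with the same Lipschitz constant and the same minimum.

**Corollary 3.6.** *Let $A(F)<\infty$, and let $d^X$ denote (1) with ground metric $d_X$. Then $\mathbb E_{\mathcal T}D$ is negative definite, and*
$$d^X\lesssim\mathbb E_{\mathcal T}D\lesssim A(F)(\log n)\,d^X.$$

This is also proved in §A.7.

## 4 Discussion and Related Work

For linear penalties, Sato et al. [14] compute unbalanced OT on trees exactly by dynamic programming. Heinemann et al. [7] give an exact formula for a constant linear penalty and measures on the leaves of an ultrametric tree. For $F(s)=|s-1|$, $d$ comes from a norm, and the mere existence of a constant-distortion embedding into $L^1$ can also be derived from Matoušek's extension theorem [13]. These results do not cover nonlinear entropies. To our knowledge, Corollary 3.5 is new even on an interval.

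Random shifts are standard in transport embeddings [8]. Our functional $N_\varepsilon$ in §A.5 is in the spirit of the thresholded differences of Bourgain and Nguyen [2]. We also use Whitney and Vitali arguments, and a splitting of martingale increments similar to that of Davis [4].

We use the same weight and entropy on both marginals, since negative definite kernels are symmetric. Two penalties that are comparable to a common one are covered as well, at the cost of the comparison factor.

## 5 Conclusion

EPT on a tree is equivalent to an explicit negative definite kernel for every entropy with $A(F)<\infty$, and the dependence on $A(F)$ is optimal. The universal constants from our proof are large, and we have not tested the kernel empirically. Finding the best constants remains open.

---

# Supplementary

## A Detailed Proofs

### A.1 Proof of Proposition 3.1

Consider
$$\mathcal L(u,f)=\int f\,\mathrm d(\mu-\nu)+\int[G(x,u_1)-u_1f]\,\mathrm d\mu+\int[G(x,u_2)+u_2f]\,\mathrm d\nu.$$
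By Kantorovich–Rubinstein duality, its supremum over $b$-Lipschitz $f$ is the objective in (1). The admissible pairs $u$ form a weakly compact convex subset of $L^2(\mu)\times L^2(\nu)$. The function $\mathcal L$ is convex and weakly lower semicontinuous in $u$, and affine and continuous in $f$. Sion's theorem [16] gives $\min_u\sup_f\mathcal L=\sup_f\min_u\mathcal L$. Minimizing pointwise in $u$ gives (2). ∎

### A.2 Proof of Theorem 3.3 i), and Reduction of ii) to Profiles

Since $\|e^{-t\xi}\|=(2t)^{-1/2}$, we have
$$\|\varphi(\alpha,\beta,y)\|^2\le2\beta,\qquad\|\varphi(\alpha,\beta,y)-\varphi(\alpha',\beta',y)\|\le\sqrt2\big(|\sqrt\alpha-\sqrt{\alpha'}|+|\sqrt\beta-\sqrt{\beta'}|\big).\tag5$$
So the $k$th term of (4) is $\lesssim4^{-k}(\mu+\nu)(\mathcal T)$. Every term is a squared Hilbert distance, which proves i).

For a profile $\theta$, let
$$G_\theta(u)=\sum_{k\ge1}s_k(u-\theta_k)_+.$$
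This function is convex and 1-Lipschitz. If $\theta_k\le u$, then $s_ku\le4s_{k+1}(u-\theta_{k+1})$. Together with $\theta_k\le s_k$, this gives
$$\max\{u^2,G_\theta(u)\}\le u\sum_{k\ge1:\,\theta_k\le u}s_k\le4G_\theta(u)\qquad(0\le u\le1).\tag6$$
Let $V_\theta$ denote (1) with $G=G_\theta$ and $b=1$. The core of the argument, proved in §A.3–§A.5, is the following statement.

**Theorem A.1.** *For every tree and every profile, $D_\theta\asymp V_\theta$.*

We deduce ii) from it. Write $A=A(F)$. Each $g=g_i$ is nondecreasing, with $g(1)=1$ and $g(v)/v\le Ag(u)/u$ for $u\le v$. Let $\theta$ be its profile.

Given $u\in(0,1]$, let $k\ge1$ be least with $\theta_k\le u$. The sum in (6) equals $2s_k$, and $g(u)\le g(\theta_{k-1})\le2s_k$. Also $g(u)\ge s_k/(2A)$, as three cases show:

- If $\theta_k=0$, then $g>s_k$ everywhere.
- If $\theta_k=s_k$, then $g(\theta_k)\ge s_k/A$.
- Otherwise, take the last $j\le k$ with $\theta_j<\theta_{j-1}/2$. Then $g(2\theta_j)>s_j$ and $\theta_k/\theta_j=s_k/s_j$, so $g(\theta_k)\ge s_k/(2A)$.

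Where $\chi_i>0$, we have $\bar w\asymp2^i$, and so $G(x,u)\asymp2^iug_i(u)$. By (6), at such points
$$G(x,u)\lesssim2^iG_{\theta^i}(u)\lesssim A\,G(x,u).\tag7$$

Let $V_i=V_{\theta^i}(\chi_i\mu,\chi_i\nu)$, with the metric $2^{-i}b\,d_{\mathcal T}$. Add optimal plans for the $V_i$. Since $\sum_i\chi_i=1$, the convexity of $G$ and (7) give $d\lesssim\sum_i2^iV_i$.

Conversely, let $\gamma$ be optimal for $d$, and use the plan $\min\{\chi_i(x),\chi_i(y)\}\gamma$ for $V_i$. As $G_{\theta^i}$ is 1-Lipschitz,
$$2^iV_i\le\int2^i\chi_iG_{\theta^i}(u_1)\,\mathrm d\mu+\int2^i\chi_iG_{\theta^i}(u_2)\,\mathrm d\nu+\int\big[2^i|\chi_i(x)-\chi_i(y)|+\chi_i(x)\,b\,d_{\mathcal T}(x,y)\big]\mathrm d\gamma.$$
Moreover,
$$\sum_i2^i|\chi_i(x)-\chi_i(y)|\le3|\bar w(x)-\bar w(y)|\le3b\,d_{\mathcal T}(x,y).$$
Hence $\sum_i2^iV_i\lesssim A\,d$, and Theorem A.1 gives ii). ∎

### A.3 Linearization of the Kernel

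Fix a profile. Put $\rho=\mu+\nu$, $\sigma=\mu-\nu$, $h=\mathrm d\sigma/\mathrm d\rho$ and
$$a_k(x)=\theta_k\,\rho(S_{k+1}(x)),\qquad\text{so that}\quad a_k\le a_{k-1}/2.$$
Let $E_k$ be conditional expectation with respect to $\mathcal P_k$ under $\rho$. Let $\iota_k=1$ if $k$ is linked and $\iota_k=0$ otherwise, and put $\Delta_k=E_k-\iota_kE_{k-1}$.

We pass between cells and points by the identity
$$\mathbb E\,s_k\sum_{S_k(x)\in\mathcal P_k}g(x)=\int g\,\mathrm d\omega.\tag8$$

Define
$$J(t;\alpha,\beta)=\int_\alpha^\beta\frac{t^2}{(|t|+a)^2}\,\mathrm da.$$
This function is jointly 1-homogeneous and increasing in $|t|$. It satisfies
$$J(t+t')\le2J(t)+2J(t'),\qquad J\le\min\{|t|,\beta,t^2/\alpha\},\qquad J(t;\alpha,2\alpha)\asymp\min\{\alpha,t^2/\alpha\}.$$
Set $Q_0=\sum_{k\ge1}s_k\int H(S_k(x))\,\mathrm d\omega$, and
$$Q_1=\mathbb E\sum_{k\ge1}s_k\sum_{C\in\mathcal P_k}4\int_0^{1/4}J\Big(\int_{C^t}(h-\iota_kE_kh)\,\mathrm d\rho;\ \theta_k\rho(C^{1/2}),\theta_{k-1}\rho(C)\Big)\mathrm dt,$$
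$$Q_2=\mathbb E\sum_{k\ge1}s_k\int J(\Delta_kh;\theta_k,\theta_{k-1})\,\mathrm d\rho.$$

**Lemma A.2.** $D_\theta\asymp Q_0+Q_1+Q_2$.

*Proof.* If $\beta\ge2\alpha$ and $\delta=y-y'$, then
$$\begin{aligned}\|\varphi(\alpha,\beta,y)-\varphi(\alpha,\beta,y')\|^2&=\iint_{[\alpha,\beta]^2}\frac{2\delta^2\,\mathrm dt\,\mathrm dt'}{(t+t')((t+t')^2+\delta^2)}\\&\asymp\int_\alpha^\beta\frac{(1-\alpha/t)\,\delta^2}{(t+|\delta|)^2}\,\mathrm dt\asymp J(\delta;\alpha,\beta).\end{aligned}\tag9$$
For the last step, compare the integrals over $[\alpha,3\alpha/2]$ and $[3\alpha/2,2\alpha]$.

Consider one term $\kappa=\|Z-Z'\|^2$, where $Z=\sqrt M\varphi(\alpha/M,\beta/M,y/M)$ and primes refer to $\nu$. Write $\bar\alpha=\alpha+\alpha'$, and similarly $\bar\beta$ and $\bar y$. The case $M=M'=0$ is trivial. Otherwise put
$$z=\frac{M-M'}{M+M'},\qquad e=(\sqrt\alpha-\sqrt{\alpha'})^2+(\sqrt\beta-\sqrt{\beta'})^2+z^2\bar\beta.$$
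We claim that
$$\kappa+e\asymp J(y-y'-z\bar y;\bar\alpha,\bar\beta)+e.\tag{10}$$

If $|z|>1/3$, both $\kappa$ and $J$ are $\lesssim\bar\beta\lesssim e$. Otherwise $c=M/M'\in[1/2,2]$ and $|c-1|\lesssim|z|$. A unitary dilation in $\xi$ gives
$$\sqrt\kappa=\|\varphi(\alpha,\beta,y)-c^{-1/2}\varphi(c\alpha',c\beta',cy')\|.$$
By (5), this differs by $O(\sqrt e)$ from $\|\varphi(\bar\alpha/2,\bar\beta/2,y)-\varphi(\bar\alpha/2,\bar\beta/2,cy')\|$. Since $y-y'-z\bar y=2(y-cy')/(1+c)$, (9) yields (10).

Sum (10) with the weights in (4). The $J$ terms give $Q_1+Q_2$. The errors $e$ sum to $O(Q_0)$, by (8), $\theta_{k-1}\le2s_k$ and $\sigma(R)^2/\rho(R)\le2H(R)$. Finally, the first term of (4) is $Q_0$. ∎

We need two more tools. Let $P_\ell\Phi(x)$ be the sum of $\Phi(y)$ over the descendants $y$ of $x$ at distance $\ell$. These operators form a semigroup and preserve $\omega$-integrals. If $\Phi(x)=\tau(\Lambda(x))$ for a signed measure $\tau$, then
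$$\tau(S(x,\ell))=\Phi(x)-P_\ell\Phi(x).\tag{11}$$

**Lemma A.3 (Telescoping).** *Let $\tau=g\rho$ have total mass zero, and let $\Phi=\tau(\Lambda(\cdot))$. For $0<t\le1/4$,*
$$\mathbb E\sum_{k\ge1}s_k\int J(E_kg;\theta_k,\theta_{k-1})\,\mathrm d\rho\lesssim\|\Phi\|_{L^1(\omega)},\tag{12}$$
$$\sum_{k\ge1}\int J\big(\tau(S(x,ts_k));a_k,a_{k-1}\big)\,\mathrm d\omega\lesssim\|\Phi\|_{L^1(\omega)}.\tag{13}$$

*Proof.* By (8), the left side of (12) equals $\sum_k\int J(\tau(S_k);\theta_k\rho(S_k),\theta_{k-1}\rho(S_k))\,\mathrm d\omega$. Apply (11) in both sums. For fixed $x$, the intervals of integration in $J$ have disjoint interiors. So the terms containing $\Phi(x)$ sum to at most $|\Phi(x)|$.

For the other terms, let $B(q,a)=q^2/(q+a)$, so that $J(q;\alpha,\beta)=B(q,\alpha)-B(q,\beta)$ for $q\ge0$. The function $B$ is jointly subadditive and decreasing in $a$. Subadditivity gives
$$\int B(P_\ell q,P_\ell a)\,\mathrm d\omega\le\int B(q,a)\,\mathrm d\omega.$$

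For (12), let $T_k=\int B(P_{s_k}|\Phi|,\theta_k\rho(S_k))\,\mathrm d\omega$. Take $\ell=s_k$. Since $P_\ell[\rho(S_k)]\le\rho(S_{k-1})$, the $k$th term is at most $T_k-T_{k-1}$.

For (13), let $T_k=\int B(P_{ts_k}|\Phi|,a_k)\,\mathrm d\omega$. For $k\ge2$, take $\ell=3ts_k$. Since $P_\ell a_{k-1}\le a_{k-2}$, the $k$th term is at most $T_k-T_{k-2}$. The first term is at most $T_1$.

In both cases $0\le T_k\le\|\Phi\|_1$, and the sums telescope. ∎

A *run* is a maximal interval $I$ of positive integers in which every member except the first is linked. We write $p=p_I$ for its first member. If $\theta_p>0$, then $c_I=s_k/\theta_k$ is constant on $I$, and it at least doubles from one such run to the next. Within a run, the $\Delta_k$ are mutually orthogonal projections, and $\sum_{j=p}^k\Delta_j=E_k$.

For $|g|\le1$, put $g_I'=g\mathbf 1_{\{|g|\le\theta_p\}}$ and $g_I''=g-g_I'$. Then
$$\sum_I\Big(c_I\|g_I'\|_{L^2(\rho)}^2+s_p\|g_I''\|_{L^1(\rho)}\Big)\lesssim\int G_\theta(|g|)\,\mathrm d\rho,\tag{14}$$
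where the first summand is omitted if $\theta_p=0$.

To see this, fix a value $u=|g(x)|>0$. The second summands are controlled by (6). If some first summand is nonzero, let $k$ be the last index with $\theta_k\ge u$. The first summands then total at most $2s_ku^2/\theta_k\le4s_{k+1}u\le16G_\theta(u)$.

### A.4 Proof of Theorem A.1: Upper Bound

**Pure transport.** We show that $D_\theta(\mu,\nu)\lesssim\mathcal W_1(\mu,\nu)$. Assume equal masses, and apply Lemma A.3 with $g=h$.

Since $H(C)\le|\sigma(C)|$, (11) bounds $Q_0$. If the terms containing $\iota_k$ are omitted, (13) bounds $Q_1$ and (12) bounds $Q_2$. For linked $k$, the omitted terms satisfy
$$J\big(\rho(C^t)E_kh;\theta_k\rho(C^{1/2}),2\theta_k\rho(C)\big)\le2\theta_k\rho(C)\min\Big\{1,\frac{(E_kh)^2}{\theta_k^2}\Big\}\lesssim\rho(C)J(E_kh;\theta_k,\theta_{k-1})$$
and
$$J(E_{k-1}h;\theta_k,\theta_{k-1})\lesssim J(E_{k-1}h;\theta_{k-1},\theta_{k-2}).$$
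So (12) bounds them too.

**Pure change of mass.** We show that $D_\theta(\mu,\nu)\lesssim\int G_\theta(|h|)\,\mathrm d\rho$. For $Q_0$, use $H(C)\le\int_Ch^2\,\mathrm d\rho$ and (6).

On each run $I$, split $h=h_I'+h_I''$ in $Q_1$ and $Q_2$. Since $J(t)\le|t|$, the contribution of $h_I''$ is $\lesssim s_p\|h_I''\|_1$. By (14), it suffices to show that $g=h_I'$ contributes $\lesssim c_I\|g\|_2^2$. We use $J\le t^2/\alpha$.

For $Q_2$, this follows from orthogonality. For the term $k=p$ of $Q_1$, it follows from Cauchy–Schwarz. For linked $k$, write
$$g-E_kg=\sum_{j>k}m_j,\qquad m_j=(E_j-E_{j-1})g.$$
The series converges in $L^2(\rho)$ because the cell diameters tend to zero.

Group the cells of $\mathcal P_{j-1}$ inside $C\in\mathcal P_k$ into layers of equal depth. The function $m_j$ has integral zero on each layer. The set $C^t\subset C^{1/2}$ is a union of full layers and part of one layer. For $t$ uniform on $(0,1/4)$, a given layer is the partial one with probability at most $8\cdot2^{k-j}$. Cauchy–Schwarz gives
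$$\sum_{C\in\mathcal P_k}4\int_0^{1/4}\frac{(\int_{C^t}m_j\,\mathrm d\rho)^2}{\rho(C^{1/2})}\,\mathrm dt\le8\cdot2^{k-j}\|m_j\|_2^2,$$
with $0/0=0$. By Minkowski's and Young's inequalities, the linked terms total
$$\lesssim c_I\sum_k\Big(\sum_{j>k}2^{(k-j)/2}\|m_j\|_2\Big)^2\lesssim c_I\|g\|_2^2.$$

**Combination.** Let $\mu'=(1-u_1)\mu$ and $\nu'=(1-u_2)\nu$ be optimal for $V_\theta$. The last estimate gives $D_\theta(\mu,\mu')\lesssim\int G_\theta(u_1)\,\mathrm d\mu$, and similarly for $\nu$. Since $\sqrt{D_\theta}$ satisfies the triangle inequality,
$$D_\theta(\mu,\nu)\le3\big[D_\theta(\mu,\mu')+D_\theta(\mu',\nu')+D_\theta(\nu',\nu)\big]\lesssim V_\theta(\mu,\nu).\qquad∎$$

### A.5 Proof of Theorem A.1: Lower Bound

Write $V=V_\theta(\mu,\nu)<\infty$, and let $(u_1,u_2)$ be optimal. Define $v$ and $\Phi$ by
$$v\rho=u_1\mu-u_2\nu,\qquad\Phi(x)=(\sigma-v\rho)(\Lambda(x)).$$

The function $t-G_\theta^*(t)$ is nondecreasing, and constant for $t\ge1$. So clipping $f$ to $[-1,1]$ does not decrease the objective in (2). By Arzelà–Ascoli there is a 1-Lipschitz maximizer with $|f|\le1$. We extend it by a constant along the ray.

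**Lemma A.4.** *The following hold.*

*(a) $V\le\int f\,\mathrm d\sigma$ and $\|\Phi\|_1+\int G_\theta(|v|)\,\mathrm d\rho\le V$.*

*(b) For $k\ge1$, $|v|\le\theta_k$ holds $\rho$-a.e. on $\{|f|<2s_k\}$.*

*(c) $\sum_{k\ge1}s_k\theta_k\,\rho(|f|\ge2s_k)\lesssim V$.*

*Proof.* We have $G_\theta^*\ge0$. Also, $|v|$ is at most the convex combination of $u_1,u_2$ with weights $\mathrm d\mu/\mathrm d\rho$ and $\mathrm d\nu/\mathrm d\rho$. These facts give (a).

The pair $(u,f)$ is a saddle point of $\mathcal L$. So $u_1(x)$ maximizes $uf(x)-G_\theta(u)$ for $\mu$-a.e. $x$, and likewise for $u_2$, $-f$ and $\nu$. Comparing one-sided slopes gives
$$u_1>\theta_k\Rightarrow f\ge2s_k,\qquad f>s_k\Rightarrow u_1\ge\theta_k,\qquad f>0\Rightarrow u_2=0,$$
together with the symmetric statements. The first implication gives (b).

For (c), consider the 1-Lipschitz function $g=\sum_{k\ge1}\theta_k\min\{s_k,(f-s_k)_+\}$. The second implication and (6) give $\int g\,\mathrm d\mu\le4V$. The third gives
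$$\int g\,\mathrm d\nu=\int g(1-u_2)\,\mathrm d\nu\le\int g\,\mathrm d\mu+\|\Phi\|_1.$$
Since $g\ge\sum_ks_k\theta_k\mathbf 1_{\{f\ge2s_k\}}$, this and the same argument for $-f$ prove (c). ∎

Let $\operatorname{avg}_k$ denote the average over $\ell\in(0,s_{k+2})$. For $0<\varepsilon\le1$, put
$$N_\varepsilon=\sum_{k\ge1}\int\operatorname{avg}_k\big|\{a\in[a_k(x),a_{k-1}(x)]:\varepsilon a<|\sigma(S(x,\ell))|\}\big|\,\omega(\mathrm dx),$$
where the outer bars denote Lebesgue measure.

**Lemma A.5.** *There is a universal $\varepsilon>0$ such that $V\lesssim N_\varepsilon$.*

**Lemma A.6.** *For all $0<\varepsilon\le1$ and all integers $n\ge1$,*
$$N_\varepsilon\lesssim\varepsilon^{-2}\big(Q_1+n^2Q_2+2^{-n}V\big).$$

Take $\varepsilon$ from Lemma A.5, and then a large universal $n$ in Lemma A.6. Absorbing the last term gives $V\lesssim Q_1+Q_2\lesssim D_\theta$, which completes Theorem A.1. It remains to prove the two lemmas.

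*Proof of Lemma A.5.* When $\Phi(x)\ne0$, let $k(x)$ be the least $k\ge1$ with $4a_k(x)<|\Phi(x)|$. Thus
$$|\Phi(x)|\le4a_j(x)\qquad(1\le j<k(x)).\tag{15}$$
Let $\Gamma_k$ be the set of $x$ with $k(x)=k$ such that $P_\ell|\Phi|(x)\ge|\Phi(x)|/4$ for at least half of the $\ell\in(0,s_{k+2})$. These are the points where the two terms in (11) may cancel.

For $x\in\Gamma_k$, the set $L_x=S_{k+2}(x)\setminus S_{k+4}(x)$ satisfies
$$\int_{L_x}|\Phi|\,\mathrm d\omega=\int_{s_k/16}^{s_k/4}P_\ell|\Phi|(x)\,\mathrm d\ell\ge\frac{s_k|\Phi(x)|}{64}.\tag{16}$$

**Step 1: a packing bound.** Call a finite set $X\subset\Gamma_k$ *separated* if any two distinct points of $X$, one below the other, are at distance at least $s_k/8$. Let $\pi_k$ be the supremum of $\sum_{x\in X}|\Phi(x)|$ over separated sets. We claim that
$$\sum_ks_k\pi_k\lesssim\|\Phi\|_1\le V.\tag{17}$$

It suffices to consider separated sets $X_k$ for finitely many $k$ of one parity. In increasing order of $k$, keep $x\in X_k$ if $L_x$ meets no $L_{x'}$ with $x'$ kept at a smaller index. The kept sets $L_x$ overlap at most twice. By (16), the sum of $s_k|\Phi(x)|$ over kept points is $\lesssim\|\Phi\|_1$.

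Assign each rejected $x'\in X_j$ to a kept $x\in X_k$, $k\le j-2$, for which some $y$ lies in $L_x\cap L_{x'}$. Both points are ancestors of $y$, and
$$d_{\mathcal T}(x',y)<s_j/4\le s_k/16\le d_{\mathcal T}(x,y)<s_k/4.$$
Hence $S_j(x')\subset S_{k+1}(x)$. For fixed $j$, the sets $S_j(x')$ overlap at most eight times. By (15), the points of $X_j$ assigned to $x$ satisfy
$$\sum|\Phi(x')|\le4\theta_{j-1}\sum\rho(S_j(x'))\le32a_k(x)\le8|\Phi(x)|.$$
Multiplying by $s_j$ and summing over $j>k$ proves (17).

**Step 2: a Lipschitz scale function.** Let
$$\Omega_k=\bigcup_{x\in\Gamma_k}\big(S_{k+2}(x)\setminus\{x\}\big).$$
This is a union of open sets, so finitely many of them cover any given compact subset of $\Omega_k$. Scan their top points by increasing depth, and select $x$ unless it lies in $S_{k+2}(x')$ for a previously selected $x'$. The selected points are separated, and their sets $S_{k+1}(x)$ cover the compact set. Since $a_k\le|\Phi|$ on $\Gamma_k$, inner regularity gives $\theta_k\rho(\Omega_k)\le\pi_k$.

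For $x\in\Gamma_k$, consider the tent function equal to $\min\{d_{\mathcal T}(x,y),\,s_{k+2}-d_{\mathcal T}(x,y)\}$ for $y\in S_{k+2}(x)$, and zero elsewhere. Let $W$ be the supremum of $|f|$ and all these tents. Then $W$ is 1-Lipschitz, $|f|\le W\le1$, and
$$\{W>2s_k\}\subset\{|f|>2s_k\}\cup\bigcup_{j<k}\Omega_j.$$
Lemma A.4(c) and (17) give
$$\sum_{k\ge1}s_k\theta_k\,\rho(W>2s_k)\lesssim V.\tag{18}$$

**Step 3: large values of $\Phi$.** Take $\varepsilon=2^{-m}$ with $m\ge3$. Put
$$\mathcal B=\{x:\Phi(x)\ne0,\ W(x)<\varepsilon s_{k(x)}\},\qquad\Psi=|\Phi|\mathbf 1_{\mathcal B}.$$
We claim that
$$\|\Psi\|_1\lesssim N_\varepsilon+\varepsilon V.\tag{19}$$

First let $x\in\mathcal B\setminus\Gamma_k$, where $k=k(x)$. On $S_{k+2}(x)$ we have $|f|<2s_k$. By (11) and Lemma A.4(b), at least half of the $\ell\in(0,s_{k+2})$ satisfy
$$|\sigma(S(x,\ell))|\ge\tfrac34|\Phi(x)|-a_k(x)\ge\tfrac12|\Phi(x)|.$$
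Also $a_{k-1}(x)\ge|\Phi(x)|/4$. This is (15) if $k\ge2$, and it follows from $a_0(x)\ge|\sigma(S(x,\ell))|$ if $k=1$.

For these $\ell$, the set in the definition of $N_\varepsilon$ therefore has measure at least
$$\min\{a_{k-1},|\Phi|/2\}-a_k\ge\tfrac12\min\{a_{k-1},|\Phi|/2\}\ge|\Phi|/8.$$
Such points contribute at most $16N_\varepsilon$ to $\|\Psi\|_1$.

Next, a point of $\mathcal B\cap\Gamma_k$ has no ancestor in $\Gamma_k$ at a distance in $[\varepsilon s_k,s_k/8]$, because that ancestor's tent would force $W\ge\varepsilon s_k$. So, for each $t\in[0,\varepsilon s_k)$, the points of $\mathcal B\cap\Gamma_k$ with depth in $t+\varepsilon s_k\mathbb Z$ form a separated set. Integrating in $t$ gives
$$\int_{\mathcal B\cap\Gamma_k}|\Phi|\,\mathrm d\omega\le\varepsilon s_k\pi_k.$$
Now (17) gives (19).

**Step 4: decomposition of $f$.** Let $g$ be Lipschitz, with derivative $g'$ in the direction of increasing depth. For $R>0$ and $\psi(\ell)=(1-\ell/R)^2$,
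$$\int g\,\mathrm d\sigma=\int\!\!\int_0^R\big[g(x)\psi''(\ell)-g'(x)\psi'(\ell)\big]\,\sigma(S(x,\ell))\,\mathrm d\ell\,\omega(\mathrm dx).$$
Indeed, for $\sigma=\delta_y$ the right side is $-\int_0^R\frac{\mathrm d}{\mathrm dt}[g(y_t)\psi(t)]\,\mathrm dt=g(y)$, where $y_t$ is the ancestor of $y$ at distance $t$. Fubini's theorem gives the general case.

For $k\ge3$, let $f_k=f\,\chi(W/(8s_k))$ and $O_k=\{4s_k<W<16s_k\}$. Then $f=\sum_kf_k$ uniformly, $|f_k|\le16s_k\mathbf 1_{O_k}$, and $|f_k'|\le5\cdot\mathbf 1_{O_k}$ a.e. Apply the identity to $f_k$ with $R=s_{k+2}$. Lemma A.4(a) gives
$$V\lesssim\sum_{k\ge3}\int_{O_k}\operatorname{avg}_k|\sigma(S(x,\ell))|\,\omega(\mathrm dx).\tag{20}$$

**Step 5: absorption.** Fix $x\in O_k$ and $\ell<s_{k+2}$. Write $S=S(x,\ell)$ and $i=\max\{k-m-6,0\}$. We claim that
$$|\sigma(S)|\le5a_i(x)+\Psi(x)+P_\ell\Psi(x).\tag{21}$$

This is clear if $i=0$. Otherwise let $j=i+1$, so that $\varepsilon s_j=32s_k$. On $S_k(x)$ we have $W<17s_k<\varepsilon s_j$. Hence every $x'\in S_k(x)\setminus\mathcal B$ has $\Phi(x')=0$ or $k(x')>j$. In either case $|\Phi(x')|\le4a_j(x')$.

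Both $a_j(x)$ and $P_\ell a_j(x)$ are at most $\theta_j\rho(S_j(x))\le a_i(x)/2$. By Lemma A.4(b), so is $\int_S|v|\,\mathrm d\rho$. Now (11) gives (21).

Let $z=\min\{|\sigma(S)|,5a_i\}$. If $z>2\varepsilon a_k$, the interval $[a_k,\min\{a_i,z/\varepsilon\})$ has length at least $z/10$. So in all cases
$$z\le2\varepsilon a_k+10\,\big|\{a\in[a_k,a_i]:\varepsilon a<|\sigma(S)|\}\big|.$$
Insert $|\sigma(S)|\le z+\Psi+P_\ell\Psi$ into (20). Three contributions result.

- We have $\int_{O_k}a_k\,\mathrm d\omega\le s_{k+1}\theta_k\,\rho(W>3s_k)$. By (18), the terms $2\varepsilon a_k$ contribute $\lesssim\varepsilon V$.
- Split $[a_k,a_i]$ into the intervals $[a_q,a_{q-1}]$ with $i<q\le k$. On nonnegative functions, $\operatorname{avg}_k\le2^{m+5}\operatorname{avg}_q$. Each $x$ lies in at most two $O_k$, so these terms contribute $\lesssim N_\varepsilon/\varepsilon$.
- The integral of $\Psi+P_\ell\Psi$ over $O_k$ is at most $2\int_{\{3s_k<W<17s_k\}}\Psi\,\mathrm d\omega$. These terms contribute at most $6\|\Psi\|_1$.

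With (19), we obtain $V\lesssim\varepsilon V+N_\varepsilon/\varepsilon$. A sufficiently small universal $\varepsilon$ finishes the proof. ∎

*Proof of Lemma A.6.* Rewrite $N_\varepsilon$ as a sum over cells, using (8). Suppose that $a\ge\theta_k\rho(C^{1/2})$ and $|\sigma(C^t)|>\varepsilon a$. Then either
$$\Big|\int_{C^t}(h-\iota_kE_kh)\,\mathrm d\rho\Big|>\varepsilon a/2,$$
or $k$ is linked and $|E_kh|>\varepsilon\theta_k/2$ on $C$. Therefore
$$N_\varepsilon\le9\varepsilon^{-2}Q_1+2\,\mathbb E\sum_Ic_I\sum_{k\in I}\theta_k^2\,\rho(|E_kh|>\varepsilon\theta_k/2).\tag{22}$$
From here on, $I$ ranges over the runs with $\theta_p>0$.

For a sequence $(g_k)_{k\in I}$ and $0<\eta\le1$, write
$$[g_k]_\eta=\sum_{k\in I}\int\min\{\eta^2\theta_k^2,g_k^2\}\,\mathrm d\rho.$$
Put $\zeta_I=h-v_I'=(h-v)+v_I''$. Then
$$\mathbb E\sum_Ic_I[\Delta_kh]_1\lesssim Q_2,\qquad\mathbb E\sum_Ic_I[E_k\zeta_I]_\eta\lesssim\eta V.\tag{23}$$
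To check this, note that
$$c_I\min\{\eta^2\theta_k^2,g^2\}\lesssim\eta^2s_kJ(g/\eta;\theta_k,\theta_{k-1})\le\eta s_k|g|.$$
Taking $\eta=1$ gives the first bound in (23). For the second, apply (12) to $(h-v)/\eta$ and (14) to $v$, and use Lemma A.4(a).

Now fix $\eta=2^{-n}$, a shift $U$ and a run $I$. Let $m_k=\Delta_kv_I'=\Delta_kh-\Delta_k\zeta_I$. Then
$$[m_k]_\eta\lesssim[\Delta_kh]_1+[E_k\zeta_I]_\eta.\tag{24}$$
Put $m_k^\flat=m_k\mathbf 1_{\{|m_k|\le\eta\theta_k\}}$ and $m_k^\sharp=m_k-m_k^\flat$. Since $m_j=\Delta_jm_j$, for $k\in I$ we have
$$E_kh=\sum_{\substack{j\in I\\k-2n<j\le k}}\Delta_jh+E_{k-2n}\zeta_I+\sum_{j=p}^{k-2n}\Delta_jm_j^\flat+\sum_{j=p}^{k-2n}\Delta_jm_j^\sharp.$$
The last three terms are absent if $k-2n<p$.

If $|E_kh|>\varepsilon\theta_k/2$, one of the four terms exceeds $\varepsilon\theta_k/8$ in absolute value. We bound $\sum_{k\in I}\theta_k^2\,\rho(\cdot)$ for each of these events.

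1. For the first term, Chebyshev's inequality, Cauchy–Schwarz and $\theta_k\le\theta_j$ give $\lesssim\varepsilon^{-2}n^2[\Delta_kh]_1$.
2. For the second, $\theta_k=\eta^2\theta_{k-2n}$ gives $\lesssim\varepsilon^{-2}[E_k\zeta_I]_{\eta^2}$.
3. The third is a value of a martingale, whose maximal function we call $M^*$. The $\theta_k$ decrease geometrically, so the sum is $\lesssim\varepsilon^{-2}\|M^*\|_2^2$. By Doob's $L^2$ inequality, this is $\lesssim\varepsilon^{-2}\sum_j\|m_j^\flat\|_2^2\le\varepsilon^{-2}[m_k]_\eta$.
4. For the fourth, Markov's inequality gives
$$\lesssim\varepsilon^{-1}\sum_{j\in I}\eta^2\theta_j\|m_j^\sharp\|_1\le\varepsilon^{-1}\eta\sum_{j\in I}\|m_j\|_2^2\le\varepsilon^{-1}\eta\|v_I'\|_2^2.$$

Multiply by $c_I$, sum over runs and average over $U$. By (23), (24), (14) and Lemma A.4(a), the last term of (22) is $\lesssim\varepsilon^{-2}(n^2Q_2+\eta V)$. ∎

### A.6 Proof of Theorem 3.3 iii)

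The function $F$ is nonincreasing on $[0,1]$. So for $\lambda=0$, $m>0$ and $0\le m'\le m$,
$$d(m\delta_r,m'\delta_r)=w(r)\,mF(m'/m).$$
Fix $0<u\le v<1$. Let $m_j=\max\{(1-u)^j,1-v\}$, and let $n$ be the first index with $m_n=1-v$. For $j<n-1$ we have $\sqrt{m_j}-\sqrt{m_{j+1}}\ge u\sqrt{m_j}/2$. Hence
$$\sum_{j<n}\sqrt{m_j}\le2v/u+1\le3v/u.$$

The kernel $N$ vanishes on the diagonal, so $\sqrt N$ satisfies the triangle inequality. Applying it along the measures $m_j\delta_r$ gives
$$F(1-v)\le K\Big(\sum_{j<n}\sqrt{m_jF(1-u)}\Big)^2\le9K\frac{v^2}{u^2}F(1-u).$$
By continuity this also holds for $v=1$. Thus $A(F)\le9K$. ∎

### A.7 Proofs of Corollaries 3.5 and 3.6

*Corollary 3.5.* Clearly $\mathrm{UOT}\le d\lesssim D$. Conversely, take a plan $\gamma$ of finite cost, with marginals $\gamma_1=f_1\mu$ and $\gamma_2=f_2\nu$.

The KL entropy satisfies $F(1-u)\le u^2$ on $[0,1]$ and $F(s)\ge(1-\sqrt s)^2$ on $[0,\infty)$. Leaving the mass $\min\{1,f_1\}\mu$ in place gives
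$$d(\mu,\gamma_1)\le\int w\frac{(1-f_1)^2}{\max\{1,f_1\}}\,\mathrm d\mu\le4\int wF(f_1)\,\mathrm d\mu.$$
The analogous bound holds for $d(\gamma_2,\nu)$. Also $d(\gamma_1,\gamma_2)\le b\int d_{\mathcal T}\,\mathrm d\gamma$.

Since $A(F)=2$, Theorem 3.3 and the triangle inequality for $\sqrt D$ bound $D(\mu,\nu)$ by a universal multiple of the cost of $\gamma$. ∎

*Corollary 3.6.* Averages of negative definite kernels are negative definite. Every sampled tree dominates $d_X$, so $d^X\le d$. Using an optimal plan for $d^X$ on every tree gives $\mathbb E_{\mathcal T}\,d\lesssim(\log n)\,d^X$. Theorem 3.3 ii) completes the proof. ∎
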